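# Subset Selection by Spectral Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression asks for $k$ of $n$ variables with the largest squared multiple correlation $R^2$. Pareto optimization (POSS) and forward regression guarantee the ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio. One near-linear dependency among the variables can make this guarantee arbitrarily weak. In this paper, we propose SESS, a deterministic method that works on the correlation matrix and selects at most $k$ variables with ratio
$$\max\big\{1-e^{-\gamma},\ (1-\epsilon)\min\{1,\lambda_{r+1}\}\big\}.$$
Here $\lambda_{r+1}$ is the $(r+1)$-th smallest eigenvalue of the matrix, and the $r$ eigenvalues below it may be zero. For fixed $r$ and $\epsilon$, the number of arithmetic operations is polynomial. In particular, for fixed $r$, SESS is an approximation scheme on the subclass $\lambda_{r+1}\ge1$. We also prove that on this subclass the exponent of the running time cannot be sublinear in $r$ under the Exponential Time Hypothesis, and that the time cannot be polynomial in $1/\epsilon$ unless P = NP.

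## 1 Introduction

Choosing a few variables that together predict a target is a basic task in learning, and it is NP-hard [14]. Das and Kempe [4] proved that forward regression (FR) attains a $1-e^{-\gamma}$ fraction of the optimal $R^2$, and bounded $\gamma$ from below by the smallest sparse eigenvalue of the correlation matrix. Qian, Yu and Zhou [19] introduced POSS, an evolutionary method that optimizes $R^2$ and the subset size together. Their main theorem gives a guarantee of the same form within $2ek^2n$ expected iterations.

For general criteria accessed through polynomially many evaluations, $1-e^{-\gamma}$ is optimal [9]. A better ratio must therefore use the structure of regression. Some methods do so by exceeding the budget by a factor that depends on a restricted condition number [2]; see [13] for a conditional lower bound. Others round convex relaxations of the ridge-regularized problem [16, 21]. For the unregularized problem, both $\gamma$ and the condition number can be ruined by one nearly collinear group of variables. Such groups occur whenever the data contain shares of a whole, or a total together with its parts.

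This paper proposes SESS (Spectral Enumeration for Subset Selection), whose guarantee ignores the $r$ smallest eigenvalues. On every instance it keeps the ratio $1-e^{-\gamma}$ and also attains $(1-\epsilon)\min\{1,\lambda_{r+1}\}$, without exceeding the budget. The gain is unbounded already for $r=1$. We give instances on which SESS is nearly optimal, while FR obtains an arbitrarily small fraction of the optimum and POSS needs $\Omega(n^k)$ expected iterations to do better, for any fixed $k\ge2$. In exchange, SESS reads the correlation matrix directly, and its running time for fixed $r$ and $\epsilon$ is a polynomial of much higher degree than that of POSS.

Three earlier works are closest to ours. Gao and Li [7] solve cardinality-constrained quadratic problems exactly in the special case $\lambda_{r+1}=\dots=\lambda_n$ with $r$ fixed. Kelner et al. [11] tolerate a few outlying eigenvalues in statistical sparse regression, but their predictor need not be $k$-sparse. Guruswami and Sinop [8] obtain the factor $(1+\epsilon)/\min\{1,\lambda_r\}$ for minimizing positive semidefinite objectives over finite label sets, with cardinality constraints met approximately. The form of our ratio follows theirs. In our setting, the new difficulties are that the coefficients are real numbers with no bound in terms of $\lambda_{r+1}$, and that losing one selected variable can lose almost all of $R^2$.

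We also use three known tools: the perspective relaxation [6, 16], a grid on the nonconvex directions of a quadratic program [20], and pipage rounding [1].

Section 2 introduces the problem. The next three sections present the method, its analysis, and the lower bounds. Section 6 concludes.

## 2 Subset Selection

### 2.1 The General Problem

Given $V=\{X_1,\dots,X_n\}$, a monotone criterion $f$ and a budget $1\le k<n$, subset selection maximizes $f(S)$ subject to $|S|\le k$. We identify variables with their indices and write $OPT$ for the optimal value.

**Definition 1** (Submodularity Ratio [4]). *For $U\subseteq V$, let*
$$\gamma_{U,k}=\min_{L\subseteq U,\ |S|\le k,\ S\cap L=\emptyset}\frac{\sum_{i\in S}\big(f(L\cup\{i\})-f(L)\big)}{f(L\cup S)-f(L)},$$
*where pairs with zero denominator count as $1$. Let $\gamma=\min_{|U|=k-1}\gamma_{U,k}$.*

FR adds the variable with the largest gain, $k$ times. Each step closes at least a $\gamma/k$ fraction of the gap to $OPT$, so FR has ratio $1-e^{-\gamma}$ [4].

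POSS, with a constant isolation function, keeps an archive consisting of the empty set and non-dominated sets of size below $2k$. In each iteration it picks an archived set uniformly, flips each membership bit with probability $1/n$, and updates the archive.

Theorem 1 of [19] is printed with $\gamma_{\emptyset,k}$ in place of $\gamma$. Its proof applies Definition 1 to residuals, which are not members of $V$, and Proposition 1 below shows that the printed form is false. The valid form uses $\gamma$, as in the later papers [17, 18]. This is the guarantee that we improve.

### 2.2 Sparse Regression

Let the target $Z$ and all $X_i$ have mean $0$ and variance $1$. Put $C_{ij}=Cov(X_i,X_j)$ and $b_i=Cov(Z,X_i)$. For a symmetric matrix $A$, write
$$q_A(\beta)=2b^T\beta-\beta^TA\beta .$$
Thus $q_C(\beta)=1-\mathbb E[(Z-\sum_i\beta_iX_i)^2]\le1$.

**Definition 2** (Sparse Regression). *Sparse regression is subset selection with the criterion* $R^2_{Z,S}=\max\{q_C(\beta):\operatorname{supp}\beta\subseteq S\}$.

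Let $0\le\lambda_1\le\dots\le\lambda_n\le n$ be the eigenvalues of $C$, with orthonormal eigenvectors $u_1,\dots,u_n$. We assume $b\ne0$, since otherwise $OPT=0$.

Our upper bounds count arithmetic operations on real numbers, with the eigendecomposition of $C$ given. They involve $\ell=\log(2/\|b\|_\infty)$, which is at most of the order of the input precision. Unmarked norms are Euclidean for vectors and spectral for matrices.

## 3 The SESS Method

SESS compares $C$ with a larger matrix that is well conditioned away from a subspace of small dimension.

**Definition 3** (Majorant). *An $r$-majorant of $C$ is a pair $(A,E)$. Here $A\succeq C$ is symmetric with $\|A\|\le n+1$, and $E\subseteq\mathbb R^n$ is a subspace of dimension at most $r$ such that*
$$\beta^TA\beta\ge\operatorname{dist}(\beta,E)^2\quad\text{for all }\beta\in\mathbb R^n.\tag{1}$$
*Its value is $OPT_A=\max\{q_A(\beta):|\operatorname{supp}\beta|\le k\}$.*

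The maximum is attained, because $q_A\le q_C\le 1$ is a concave quadratic that is bounded above. Our default choice is the *spectral majorant*
$$A=C+\sum_{j>r}(1-\lambda_j)_+\,u_ju_j^T,\qquad E=\operatorname{span}(u_1,\dots,u_r),\tag{2}$$
where $t_+=\max\{t,0\}$. The method has three stages.

**Enumeration.** By Eq. (1), a good coefficient vector is near some $y\in E$. Since $y$ can be arbitrarily long, a grid on $E$ will not find it. However, $y$ is small outside the unknown support. Algorithm 1 uses this fact by running Gaussian elimination and guessing each pivot to be the largest entry *outside* that support. The indices that it skips must then belong to the support.

---
**Algorithm 1** Pivot Enumeration

**Input**: $E$, $r$, $k$, a scale $\rho>0$ and an accuracy $\delta\in(0,1]$
**Output**: the pairs $(H_0,\hat y)$ reached at the ends of all branches
**Process**:

1. Let $H_0=\emptyset$, $\hat y=0$, $F=E$ and $\sigma=\delta\rho/r$.
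2. While $F\neq\{0\}$, do steps 3–6.
3. Take a nonzero $g\in F$, and sort the indices by non-increasing $|g_i|$.
4. **Branch** on an index $p$ among the first $k+1$. Add all indices preceding $p$ to $H_0$.
5. If $g_p=0$, replace $F$ by a complement of $\operatorname{span}(g)$ in $F$.
6. Otherwise, scale $g$ so that $g_p=1$. Cover $[-\hat y_p-2\rho,\,-\hat y_p+2\rho]$ by $\lceil 2r/\delta\rceil$ intervals of length $2\sigma$, and **branch** on the midpoint $\hat t$ of one of them. Let $\hat y=\hat y+\hat t g$ and $F=\{v\in F:v_p=0\}$.
---

**Relaxation.** Let $H$ be a set of variables that are forced into the solution, let $\bar H=V\setminus H$, and let $\tau>0$. Let $\Pi_H$ be the orthogonal projector of $\mathbb R^{\bar H}$ onto $E_H=\{y_{\bar H}:y\in E\}$. Fix an orthonormal basis of $E_H$. The grid $W_H\subseteq E_H$ consists of the points whose coordinates are integer multiples of $\tau/\sqrt r$ of absolute value at most $\tau\sqrt k$. Hence $|W_H|\le(2\sqrt{kr}+1)^r$.

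With the convention $0/0=0$, define
$$D(\beta,x)=\sum_i\big(\beta_i^2/x_i-\beta_i^2\big).$$
For $w\in W_H$, we consider the program
$$\begin{aligned}\max_{\beta\in\mathbb R^n,\ x\in[0,1]^n}\quad&q_A(\beta)-D(\beta,x)-\|\Pi_H\beta_{\bar H}-w\|^2\\ \text{s.t.}\quad&\textstyle\sum_ix_i\le k,\qquad x_i=1\ \ (i\in H),\qquad|\beta_i|\le\tau x_i\ \ (i\notin H).\end{aligned}\tag{3}$$

**Rounding.** A solution of Eq. (3) is turned into a set of size $k$ by moving weight between two fractional coordinates at a time. Lemma 4 specifies the rule. Algorithm 2 puts the stages together.

---
**Algorithm 2** SESS

**Input**: $C$, $b$ and $k$
**Parameter**: $1\le r<n$, an $r$-majorant $(A,E)$ and $\epsilon\in(0,1/2]$
**Output**: at most $k$ variables
**Process**:

1. Let $\eta=\epsilon/2$ and $\delta=\sqrt{\epsilon/(32(5+\ln(2/\epsilon)))}$. Let $P$ contain only the output of FR.
2. For each $\rho>0$ with $\rho^2\in\{1,\frac12,\frac14,\dots\}$ and $\rho^2\ge\|b\|_\infty^2/(n+1)$, let $\tau=4\delta\rho$ and do step 3.
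3. For each $(H_0,\hat y)$ from Algorithm 1, let $H_1=H_0\cup\{i:|\hat y_i|>2\delta\rho\}$ and do step 4.
4. For each $H$ with $|H|\le k$ and $|H\triangle H_1|\le1/\delta^2$, and each $w\in W_H$, solve Eq. (3) within additive error $\tau^2$, round the solution, and add the resulting set to $P$.
5. Return the set in $P$ with the largest $R^2$.
---

## 4 SESS for Sparse Regression

In this section, we prove the approximation guarantee of SESS, and then show that FR and POSS do not share it.

### 4.1 On General Sparse Regression

Our main result is Theorem 1. Let $\alpha^*$ be the coefficient vector of any optimal subset, and let
$$\Delta_r=\frac1{OPT}\sum_{j>r}(1-\lambda_j)_+\,(u_j^T\alpha^*)^2 .$$

**Theorem 1.** *For any sparse regression instance, any $1\le r<n$ and any $\epsilon\in(0,1/2]$, SESS with the spectral majorant finds a set $S$ with $|S|\le k$ and*
$$R^2_{Z,S}\ \ge\ \max\Big\{1-e^{-\gamma},\ \frac{1-\epsilon}{1+\Delta_r}\Big\}\cdot OPT\ \ge\ \max\big\{1-e^{-\gamma},\ (1-\epsilon)\min\{1,\lambda_{r+1}\}\big\}\cdot OPT.$$
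*It uses $(kr/\epsilon)^{O(r)}\,n^{O(\epsilon^{-1}\log(1/\epsilon))}\,\ell^{O(1)}$ arithmetic operations.*

For fixed $\epsilon$, the time is polynomial whenever $r\log(2kr)=O(\log n)$. Theorem 1 is a consequence of the following statement about arbitrary majorants.

**Theorem 2.** *Given any $r$-majorant $(A,E)$, SESS finds within the same time a set $S$ with $|S|\le k$ and $R^2_{Z,S}\ge(1-\epsilon)\,OPT_A$.*

The proof uses four lemmas. The first two show that the enumeration finds all variables with large coefficients, and spends none of the budget on a wrong variable.

**Lemma 1.** *Algorithm 1 outputs at most $(3(k+1)r/\delta)^r$ pairs. Let $|O|\le k$, and let $y\in E$ satisfy $|y_i|\le\rho$ for all $i\notin O$. Then some output pair has $H_0\subseteq O$ and $|y_i-\hat y_i|\le\delta\rho$ for all $i\notin H_0$.*

*Proof.* Each pass of the loop lowers $\dim F$ by one and has at most $(k+1)\cdot3r/\delta$ branches. This gives the count.

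We follow a branch on which, after $j$ passes,
$$H_0\subseteq O,\qquad y=\hat y+y'+\zeta,\qquad y'\in F,\qquad|\zeta_i|\le j\sigma\ \text{ for } i\notin H_0 .$$
For $j=0$, take $y'=y$ and $\zeta=0$.

In the next pass, choose $p$ to be the first index in the sorted order that is not in $O$. It is among the first $k+1$, and all indices preceding it lie in $O$. The new $H_0$ is thus contained in $O$, and $|g_i|\le|g_p|$ for every $i$ outside it.

If $g_p=0$, then $g$ vanishes outside the new $H_0$. Moving the $g$-component of $y'$ into $\zeta$ preserves the invariant.

Otherwise $g_p=1$ after scaling. Write $y'=tg+y''$ with $t=y'_p$, so that $y''$ lies in the new $F$. Since $p\notin O$, and hence $p\notin H_0$,
$$|t+\hat y_p|=|y_p-\zeta_p|\le\rho+r\sigma\le2\rho .$$
Some branch therefore has $|t-\hat t|\le\sigma$. Replace $y'$ by $y''$ and $\zeta$ by $\zeta+(t-\hat t)g$. Outside the new $H_0$ we have $|g_i|\le1$, so each $|\zeta_i|$ grows by at most $\sigma$ there.

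After at most $r$ passes, $y'=0$, and the error outside $H_0$ is at most $r\sigma=\delta\rho$. $\square$

**Lemma 2.** *Let $\beta^*$ attain $OPT_A$, let $O=\operatorname{supp}\beta^*$, and suppose $\rho^2\ge OPT_A$. Then some set $H$ tried by Algorithm 2 at scale $\rho$ satisfies $H\subseteq O$ and $|\beta^*_i|\le\tau$ for all $i\notin H$.*

*Proof.* The function $t\mapsto q_A(t\beta^*)$ is maximized at $t=1$, which gives $\beta^{*T}A\beta^*=b^T\beta^*=OPT_A$. By Eq. (1), $\beta^*=y+d$ with $y\in E$ and $\|d\|\le\rho$. For $i\notin O$ we have $|y_i|=|d_i|\le\rho$. Take the pair $(H_0,\hat y)$ given by Lemma 1.

Let $B=\{i:|d_i|>\delta\rho\}$, so that $|B|\le1/\delta^2$. Every $i\notin H_0\cup B$ satisfies $|\beta_i^*-\hat y_i|\le2\delta\rho$. If such an $i$ is in $H_1$, then $|\hat y_i|>2\delta\rho$, and so $i\in O$. If it is not in $H_1$, then $|\beta^*_i|\le4\delta\rho=\tau$.

Let $H=(H_1\cup B)\cap O$. Since $H_1\setminus B\subseteq O$, we have $H\triangle H_1\subseteq B$, so $H$ is tried. An index outside $H$ is outside $O$ or outside $H_1\cup B$. In both cases $|\beta_i^*|\le\tau$. $\square$

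The next lemma shows that the relaxation is tractable and, for the right guesses, loses little.

**Lemma 3.** *The objective of Eq. (3) is concave, and a feasible point within $\tau^2$ of the optimum can be found in time polynomial in $n$ and $\log(1/\tau)$. For the set $H$ of Lemma 2 and some $w\in W_H$, the optimum is at least $OPT_A-\tau^2$.*

*Proof.* The terms of $D$ with $i\in H$ vanish. Up to an affine function, the objective is therefore
$$-\sum_{i\notin H}\frac{\beta_i^2}{x_i}-\Big(\beta^TA\beta-\|\beta_{\bar H}\|^2+\|\Pi_H\beta_{\bar H}\|^2\Big).$$
Each $\beta_i^2/x_i$ is jointly convex. The quadratic form in parentheses is positive semidefinite, because
$$\|\beta_{\bar H}\|^2-\|\Pi_H\beta_{\bar H}\|^2=\operatorname{dist}(\beta_{\bar H},E_H)^2\le\operatorname{dist}(\beta,E)^2\le\beta^TA\beta .$$
This proves concavity.

The unconstrained variables $\beta_H$ occur only in $q_A$, and we eliminate them by solving a linear system. If $|H|=k$, nothing remains to be optimized. Otherwise, in the variables $(\beta_{\bar H}/\tau,x_{\bar H})$, the feasible set is a polytope that lies in a cube of side $2$ and contains a ball of radius $\Omega(1/n)$. On this polytope the objective is at most $1$. It is also at least its value with $\beta_H=0$, which is at least $-n^{O(1)}$ because $\tau\le1$ and $\|A\|\le n+1$. The ellipsoid method thus has the stated running time.

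For the last claim, $(\beta^*,\mathbf 1_O)$ is feasible by Lemma 2, and $D(\beta^*,\mathbf 1_O)=0$. Moreover, $\|\Pi_H\beta^*_{\bar H}\|\le\tau\sqrt k$. Rounding the coordinates of this vector toward zero gives a point $w\in W_H$ within distance $\tau$. The objective at $(\beta^*,\mathbf 1_O)$ is then at least $OPT_A-\tau^2$. $\square$

If each variable were kept independently with probability $x_i$ and given the coefficient $\beta_i/x_i$, the expected value of $q_C$ would be $q_C(\beta)-D(\beta,x)$. This is Maurey's sampling argument (see [3]), but it can exceed the budget. Lemma 4 obtains nearly the same value with exactly $k$ variables.

**Lemma 4.** *Let $x\in[0,1]^n$ with $\sum_ix_i\le k$, and suppose $|\beta_i|\le\tau x_i$ whenever $x_i<1$. For $\eta\in(0,1]$, one can find in polynomial time a set $S$ with $|S|=k$ and*
$$R^2_{Z,S}\ge\frac{q_C(\beta)-D(\beta,x)}{1+\eta}-\frac{\tau^2}2\Big(1+\ln\frac1\eta\Big).$$

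*Proof.* First increase coordinates of $x$ until their sum is $k$. This preserves the hypothesis and does not increase $D$. Put $a_i=\beta_i/((1+\eta)x_i)$, so that $|a_i|\le\tau$ whenever $x_i<1$. For $\xi\in[0,1]^n$, define
$$\Psi(\xi)=q_C\big((a_i\xi_i)_{i\le n}\big)-(1+\eta)\sum_ia_i^2\,\xi_i(1-\xi_i).$$
Then $\Psi(\mathbf 1_S)\le R^2_{Z,S}$ for every $S$. Since $q_C$ is concave and $q_C(0)=0$,
$$\Psi(x)=q_C\Big(\frac\beta{1+\eta}\Big)-\frac{D(\beta,x)}{1+\eta}\ge\frac{q_C(\beta)-D(\beta,x)}{1+\eta}.$$

Start from $\xi=x$. Suppose that $\xi$ has $m>0$ fractional coordinates. Their sum is an integer, so $m\ge2$. For these coordinates, choose signs $s_i\in\{\pm1\}$ with $a_i=s_i|a_i|$. Summing over them gives
$$0\le Var\Big(\sum_is_iX_i\Big)=m+\sum_{i\ne j}s_is_jC_{ij}.$$
Hence some pair $i\ne j$ of fractional coordinates has $s_is_jC_{ij}\ge-1/(m-1)$.

Replace $(\xi_i,\xi_j)$ by $(\xi_i+t,\xi_j-t)$. The feasible values of $t$ form an interval $[-t_1,t_2]$ with $t_1,t_2>0$ and $t_1+t_2\le1$. On this interval $\Psi$ is quadratic in $t$, and the coefficient of $t^2$ is
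$$c=\eta(a_i^2+a_j^2)+2a_ia_jC_{ij}\ge\Big(\eta-\frac1{m-1}\Big)(a_i^2+a_j^2).$$
Weight the two endpoints so that $t$ has mean zero. The weighted average of their values is $\Psi(\xi)+c\,t_1t_2$, and $t_1t_2\le1/4$.

We move to the better endpoint. This loses nothing if $m-1\ge1/\eta$, and at most $\tau^2/(2(m-1))$ otherwise. The move preserves $\sum_i\xi_i=k$ and strictly decreases $m$. After at most $n$ moves, $\xi=\mathbf 1_S$ with $|S|=k$. The total loss is at most
$$\frac{\tau^2}2\sum_{1\le j<1/\eta}\frac1j\le\frac{\tau^2}2\Big(1+\ln\frac1\eta\Big).\qquad\square$$

**Proof of Theorem 2.** Using a single variable shows that $OPT_A\ge\|b\|_\infty^2/(n+1)$, and we know that $OPT_A\le1$. Some scale in step 2 thus satisfies $OPT_A\le\rho^2\le2\,OPT_A$. At this scale, take $H$ and $w$ from Lemmas 2 and 3.

Since $q_C\ge q_A$ and the penalty in Eq. (3) is nonnegative, the computed solution satisfies
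$$q_C(\beta)-D(\beta,x)\ge OPT_A-2\tau^2 .$$
Lemma 4 with $\eta=\epsilon/2$ then gives
$$R^2_{Z,S}\ge\Big(1-\frac\epsilon2\Big)OPT_A-\frac{\tau^2}2\Big(5+\ln\frac2\epsilon\Big).$$
We have $\tau^2=16\delta^2\rho^2\le32\,\delta^2\,OPT_A$. By the choice of $\delta$, the subtracted term is at most $\frac\epsilon2OPT_A$, which proves the guarantee.

There are $O(\ell+\log n)$ scales. For each of them, the number of programs solved is at most
$$\big(3(k+1)r/\delta\big)^r\cdot(n+1)^{1/\delta^2}\cdot\big(2\sqrt{kr}+1\big)^r .$$
Each program is generated, solved and rounded in time polynomial in $n$, $\ell$ and $\log(1/\epsilon)$. As $1/\delta^2=O(\epsilon^{-1}\log(1/\epsilon))$, the time bound follows. $\square$

**Proof of Theorem 1.** The ratio $1-e^{-\gamma}$ holds because $P$ contains the output of FR.

The matrix $A$ in Eq. (2) has eigenvalues $\lambda_j$ for $j\le r$ and $\max\{1,\lambda_j\}$ for $j>r$, so $(A,E)$ is an $r$-majorant. Optimality of $\alpha^*$ gives $b^T\alpha^*=\alpha^{*T}C\alpha^*=OPT$. Hence $\alpha^{*T}A\alpha^*=(1+\Delta_r)\,OPT$, and
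$$OPT_A\ge q_A\Big(\frac{\alpha^*}{1+\Delta_r}\Big)=\frac{OPT}{1+\Delta_r}.$$
Theorem 2 now gives the first inequality and the running time.

For the second inequality, let $\lambda=\min\{1,\lambda_{r+1}\}$, which we may assume is positive. Comparing eigenvalues gives $A\preceq C/\lambda$, and so $1+\Delta_r\le1/\lambda$. $\square$

Unlike $1-e^{-\gamma}$, the new guarantee is stable when a few variables are added. Suppose that a correlation matrix has smallest eigenvalue $\lambda$, and append any $r$ variables, such as exact or noisy totals. By eigenvalue interlacing, the new matrix has $\lambda_{r+1}\ge\lambda$. SESS therefore has ratio $(1-\epsilon)\lambda$ with respect to the new optimum.

The bound in terms of $\lambda_{r+1}$ is informative only if $C$ has rank at least $n-r$. When the troublesome dependencies are known, Theorem 2 also applies to matrices of low rank.

**Corollary 1.** *Suppose that a subspace $E$ of dimension at most $r$ is given, and that $\alpha^{*T}C\alpha^*\ge\mu\operatorname{dist}(\alpha^*,E)^2$ for some $\mu>0$. Then SESS with a suitable majorant attains the ratio $(1-\epsilon)\mu/(1+\mu)$ within the time of Theorem 1.*

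*Proof.* Let $A$ be $C$ plus the orthogonal projector onto $E^\perp$. Then $(A,E)$ is an $r$-majorant and $\alpha^{*T}A\alpha^*\le(1+1/\mu)\,OPT$. Evaluating $q_A$ at $\frac\mu{1+\mu}\alpha^*$ gives $OPT_A\ge\frac\mu{1+\mu}OPT$. Apply Theorem 2. $\square$

For $E=\{0\}$, bounds of this kind are known for greedy methods [3].

### 4.2 On Instances with Few Collinearities

**Definition 4** ($r$-Collinear Subclass). *An instance is $r$-collinear if $\lambda_{r+1}\ge1$.*

For fixed $r$, Theorem 1 gives the ratio $1-\epsilon$ on this subclass in polynomial time, for every fixed $\epsilon$. We now show that FR and POSS can fail badly even when $\lambda_2$ is at least a number arbitrarily close to $1$. The same family refutes the $\gamma_{\emptyset,k}$ form of the bound in [19].

**Example 1.** Fix $k\ge2$ and $0<s_0<s$. Let $N_1,\dots,N_n$ have mean $0$ and variance $1$, and be uncorrelated with $Z$. The first $k$ of them have pairwise correlation $-1/(k-1)$, so their sum is zero. All other pairs are uncorrelated. The *core* variables and the *decoys* are, respectively,
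$$X_i=\frac{\sqrt{s_0}\,Z+N_i}{\sqrt{1+s_0}}\quad(i\le k),\qquad X_i=\frac{\sqrt s\,Z+N_i}{\sqrt{1+s}}\quad(i>k).$$
The core variables sum to a multiple of $Z$, so $OPT=1$.

**Proposition 1.** *Consider Example 1 with $k$ fixed and $n\to\infty$, and POSS with a constant isolation function.*

*(a) If $s_0=s/k$, then SESS with $r=1$ obtains $R^2\ge(1-\epsilon)/(1+s)$. FR obtains $R^2\le ks$, and POSS needs $\Omega(n^k)$ expected iterations to exceed $ks$ with at most $k$ variables.*

*(b) If $k=3$, $s_0=1/2$ and $s=5/9$, then $\gamma_{\emptyset,3}=1$, but POSS needs $\Omega(n^2)$ expected iterations to reach the ratio $1-1/e$.*

*Proof.* Let $\phi(t)=t/(1+t)$. The noise covariance of $i<k$ core variables has the all-ones vector as an eigenvector, with eigenvalue $(k-i)/(k-1)$. By the Sherman–Morrison formula, a set of $i<k$ core variables and $j$ decoys has
$$R^2=\phi\Big(s_0\frac{i(k-1)}{k-i}+js\Big).\tag{4}$$
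Let $h=k$ in (a) and $h=2$ in (b). By Eq. (4), a set with between $1$ and $h-1$ core variables is strictly worse than a set of decoys of the same size. In particular, FR selects only decoys.

With probability $1-o(1)$, POSS flips no core bit in its first $\lceil\sqrt n\rceil$ iterations. Conditioned on this, each of these iterations adds the smallest missing size below $2k$ to the archive with probability $\Omega(1/k)$. No size is lost, since the value of a decoy set increases strictly with its size. Thus, with probability $1-o(1)$, the archive then consists of decoy sets of all sizes $0,\dots,2k-1$.

From that point on, a core variable can enter the archive only if at least $h$ core bits flip in one iteration. This has probability at most $\binom khn^{-h}$, so it takes $\Omega(n^h)$ expected iterations. Until then, the best feasible value is $\phi(ks)$. This is at most $ks$ in (a), and equals $5/8<1-1/e$ in (b).

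In (a), $C$ dominates the covariance matrix of the noise parts of the $X_i$. That matrix has one zero eigenvalue, and all its other eigenvalues are at least $1/(1+s)$. Hence $\lambda_2\ge1/(1+s)$, and Theorem 1 gives the claim on SESS.

In (b), any $i\le3$ core variables have $R^2=i/3$. By Eq. (4) and the subadditivity of $\phi$, the value of any set of size at most $3$ is at most the sum of its singleton values. Thus $\gamma_{\emptyset,3}=1$. $\square$

## 5 Complexity Study

The running time in Theorem 1 has an exponent linear in $r$, and it is not polynomial in $1/\epsilon$. We show that both features are needed, even on the $r$-collinear subclass. In this section, an instance is given by rational covariances before normalization, and time is measured in the bit model.

### 5.1 On the Dependence on $r$

The $r$-SUM problem asks whether $r$ out of $n$ given integers sum to zero; as usual, the integers may be taken to be distinct. Pătraşcu and Williams [15] proved that, under the Exponential Time Hypothesis (ETH), it has no $n^{o(r)}$-time algorithm, even for integers of $O(r\log n)$ bits. We encode zero sums by polynomials with a missing term, an idea used in [12, 5].

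**Theorem 3.** *Under ETH, no algorithm attains the ratio $2^{-n}$ on $r$-collinear instances in time $n^{o(r)}$ times a polynomial in the input length.*

*Proof.* Let $a_1,\dots,a_n$ be distinct integers, with $r\ge2$ and $n\ge r+2$. Put $k=n-r$ and
$$E=\big\{(p(a_1),\dots,p(a_n)):\ p\in\operatorname{span}(1,t,\dots,t^{r-2},t^r)\big\},$$
a subspace of dimension $r$. A nonzero polynomial of this form with $r$ distinct roots has degree $r$, and its roots sum to zero. Conversely, any $r$ numbers with sum zero are the roots of such a polynomial. Thus $E$ contains a nonzero $k$-sparse vector exactly when the answer to $r$-SUM is yes.

Let $Q$ be the orthogonal projector onto $E^\perp$, and let $M$ be a positive common denominator of its entries. By interpolation on $r+1$ points, find a rational vector $g$ such that $g^T(p(a_1),\dots,p(a_n))$ is the coefficient of $t^r$ in $p$. Choose a rational $\nu>0$ with $\nu^2\|g\|^2\le(4M)^{-n}$. All of these can be computed in polynomial time.

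Let $N$ be a vector of $n$ uncorrelated standardized variables that are uncorrelated with $Z$. Take the observation variables to be $\tilde X=QN+\nu gZ$. The squared correlation of a nonzero combination $\beta^T\tilde X$ with $Z$ is
$$\frac{\nu^2(g^T\beta)^2}{\|Q\beta\|^2+\nu^2(g^T\beta)^2}.$$

In a yes-instance, the sparse vector of $E$ has $Q\beta=0$ and $g^T\beta\ne0$, so $OPT=1$.

In a no-instance, every $k\times k$ principal submatrix of $Q$ is positive definite. Its determinant is at least $M^{-n}$, and its eigenvalues are at most $1$. Hence $\|Q\beta\|^2\ge M^{-n}\|\beta\|^2$ for all $k$-sparse $\beta$, which gives $OPT\le4^{-n}$. An algorithm with ratio $2^{-n}$ therefore distinguishes the two cases.

It remains to check that the instance is $r$-collinear. The space $E$ contains the all-ones vector, and it contains no coordinate vector because $n-1>r$. So $0<Q_{ii}\le1-1/n$. The diagonal matrix $\Sigma$ of standard deviations of $\tilde X$ then satisfies $0\prec\Sigma\preceq I$. On the $(n-r)$-dimensional space $\Sigma E^\perp$,
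$$\beta^TC\beta\ge\|Q\Sigma^{-1}\beta\|^2=\|\Sigma^{-1}\beta\|^2\ge\|\beta\|^2 .$$
By the Courant–Fischer theorem, $\lambda_{r+1}\ge1$. $\square$

### 5.2 On the Dependence on $\epsilon$

**Proposition 2.** *Unless P = NP, no algorithm attains the ratio $1-\epsilon$ on $1$-collinear instances in time polynomial in the input length and $1/\epsilon$.*

*Proof.* We reduce from Clique [10]. Let $G$ be the adjacency matrix of a graph on $n\ge4$ vertices, and let $J$ be the all-ones matrix. Put
$$B=n(J-I)+G,\qquad\nu=n^{-6},\qquad C=I-\nu B,\qquad b=\mathbf 1/n .$$
Since $\|B\|\le n^2$, we have $C\succeq I/2$ and $b^TC^{-1}b\le1$, so this is a valid instance. Also, $C=I+\nu(nI-G)-\nu nJ$ with $nI-G\succeq0$, which gives $\lambda_2\ge1$.

Let $m(S)$ be the number of edges inside a set $S$ of size $k$. Expanding $C_S^{-1}$ as a power series gives
$$n^2R^2_{Z,S}=\mathbf 1^TC_S^{-1}\mathbf 1=k+\nu\big(nk(k-1)+2m(S)\big)+\theta_S,\qquad|\theta_S|\le2n(\nu n^2)^2\le\frac\nu2 .$$
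If $S$ does not maximize $m(S)$, then $n^2R^2_{Z,S}\le n^2OPT-\nu$. Since $n^2OPT\le2n$, its ratio is below $1-n^{-8}$. A solution with $\epsilon=n^{-8}$, padded to size $k$, thus decides whether the graph has a $k$-clique. $\square$

## 6 Conclusion

In this paper, we strengthen the $1-e^{-\gamma}$ guarantee for sparse regression to $\max\{1-e^{-\gamma},(1-\epsilon)\min\{1,\lambda_{r+1}\}\}$. The SESS method attains it with at most $k$ variables, in polynomial time for fixed $r$ and $\epsilon$, however small the first $r$ eigenvalues are. Under standard complexity assumptions, the exponent of the running time cannot be sublinear in $r$, and the dependence on $1/\epsilon$ cannot be polynomial.

Our study is theoretical, and we have not tuned the constants or run experiments. It would be interesting to know whether Pareto optimization with a suitable isolation function can reach the same ratio.

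## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 2004.

[2] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *ICML*, 2020.

[3] A. Barron, A. Cohen, W. Dahmen, and R. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 2008.

[4] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

[5] J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Computing*, 1999.

[6] A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 2006.

[7] J. Gao and D. Li. A polynomial case of the cardinality-constrained quadratic optimization problem. *J. Global Optimization*, 2013.

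[8] V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. *FOCS*, 2011.

[9] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.

[10] R. Karp. Reducibility among combinatorial problems. *Complexity of Computer Computations*, 1972.

[11] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.

[12] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *J. Complexity*, 1995.

[13] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[14] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Computing*, 1995.

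[15] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[16] M. Pilanci, M. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 2015.

[17] C. Qian, J.-C. Shi, Y. Yu, K. Tang, and Z.-H. Zhou. Parallel Pareto optimization for subset selection. *IJCAI*, 2016.

[18] C. Qian, Y. Yu, K. Tang, X. Yao, and Z.-H. Zhou. Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. *Artificial Intelligence*, 2019.

[19] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. *NIPS*, 2015.

[20] S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 1992.

[21] S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.
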